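# OPTIMAL CONTROL AND EXACT RELAXATION FOR SEMILINEAR HYPERBOLIC SYSTEMS WITH CONSTANT SPEEDS IN ONE SPACE VARIABLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The classical remedy for the nonexistence of optimal controls is to admit measure valued controls; see the books of Warga [18] and Cesari [2]. The remedy is satisfactory when the new trajectories are exactly the limits of the old ones. Avgerinos and Papageorgiou [1] established this for evolution equations governed by an m-dissipative operator with compact resolvent, in which the control acts through a Volterra integral with a smooth kernel. Their class contains wave equations. Other existence results for hyperbolic equations, such as those of Suryanarayana [14] and Kunisch–Meinlschmidt [11], concern equations that are linear in the first derivatives. In each case something keeps the fast oscillations of the control away from the nonlinearity. In [1] it is the memory.

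In general, a chattering control feeds waves that travel along the characteristics and interact, and a measure valued control does not record them. To find the closure of the system, one must know every way in which waves of different speeds can be correlated. For oscillating initial data this was settled for two speeds by Tartar [17] and McLaughlin–Papanicolaou–Tartar [12]. For three speeds it was settled by Joly–Métivier–Rauch [9] and Métivier–Schochet [13], and compact abelian groups appear. For more speeds, the results known to us either prescribe the phases in advance [8] or exclude resonance [3]. Three or more constant speeds always resonate.

In this paper we determine the closure for any number of arbitrary real constant speeds in one space variable. We allow memory terms and assume no convexity. The nonlinearity is Lipschitz in the state, the control set is compact, and bounded data are prescribed where the characteristics enter the domain.

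First we show that arbitrary waves on $N$ families of characteristics are correlated only through polynomial phases on nilmanifolds (Theorem 3.1). This leads to a relaxed system whose controls are profiles in those phases. We prove that its solutions describe exactly the limits of the original state-control pairs (Theorems 4.1 and 5.1). Hence the relaxed problem has a solution and has the original value (Theorem 5.2). Finally we show by examples that the enlargement is needed. Without memory, the existence theorem of [1] fails for a string with monotone damping. With four speeds, nonabelian nilmanifolds cannot be avoided. Variable speeds, several space variables and reflecting boundary conditions are not covered by our general theorems.

We rely on the inverse theorem of Green–Tao–Ziegler [7] and the equidistribution theorem of Green–Tao [6]. The scheme of decomposing, factorizing and counting comes from Green–Tao [5], and limits of functions on groups were studied by Szegedy [15]. What we add to it is a factorization that respects the characteristics, works for irrational speeds and infinitely many phases, and controls averages along each single characteristic.

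## 2. Preliminaries

Let $T=[0,b]$, $Q=T\times[-a,a]$ and $p=(t,z)$. Fix distinct real numbers $c_1,\dots,c_N$, $N\ge2$, and put $\xi_i(p)=z-c_it$. The lines $\xi_i=\text{const}$ are the characteristics of family $i$. Let $I$ be a compact interval containing every $\xi_i(Q)$. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\tau)=\exp(2\pi\sqrt{-1}\,\tau)$.

Let $B\subset\mathbb R^d$ be bounded and measurable, and let $S$ be a compact metric space. Measurable maps $w_n:B\to S$ *generate* the Young measure $(\nu_q)_{q\in B}$ if
$$\int_B\Psi(q,w_n(q))\,dq\to\int_B\int_S\Psi(q,s)\,\nu_q(ds)\,dq\qquad\text{for all }\Psi\in L^1(B,C(S)).$$
The Young measures form a compact metrizable space [18]. We fix a free ultrafilter on $\mathbb N$ and denote limits along it by $\operatorname{Lim}$. Along the ultrafilter, every sequence generates a Young measure.

A *nilmanifold* is a quotient $G/\Gamma$ of a connected, simply connected nilpotent Lie group by a cocompact lattice. A map into $G$ is *polynomial* if its logarithm is. Let $\mathfrak g=\mathfrak g^{(1)}\supset\mathfrak g^{(2)}\supset\cdots$ be the lower central series of the Lie algebra. The curves
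$$\xi\mapsto\exp\sum_{r\ge1}\xi^rv_r,\qquad v_r\in\mathfrak g^{(r)},$$
form a simply connected nilpotent Lie group $\mathcal C(G)$ under pointwise multiplication.

A closed connected subgroup $R$ of $G$ is *rational* if $R\cap\Gamma$ is cocompact in $R$. Then $R$ is the component of the identity in the closed set $R\Gamma$, and $R\Gamma/\Gamma$ carries an $R$-invariant probability $m_R$. A *horizontal character* of $R$ is a continuous homomorphism $\eta:R\to\mathbb R$ with $\eta(R\cap\Gamma)\subset\mathbb Z$. There are countably many, and their kernels are rational. The norm of a real polynomial is the largest absolute value of its coefficients.

**Theorem A.** *Let $R$ be rational and let $g_n:\mathbb R^d\to R$ be polynomial maps of bounded degree with $g_n(0)=1$. If $\|\eta\circ g_n\|\to\infty$ for every nonzero horizontal character $\eta$ of $R$, then $g_n\Gamma$ generates the constant Young measure $m_R$ on every cube. The same holds along the ultrafilter.*

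This is the real variable form of [6, Theorem 8.6]. That theorem concerns a polynomial orbit on $\{1,\dots,M\}^d$, $M$ large, which is not $\delta$-equidistributed. It provides $\eta\ne0$, from a finite set independent of $M$ and of the orbit, such that each Taylor coefficient of $\eta\circ g$ of order $r\ge1$ is within $O_\delta(M^{-r})$ of an integer. Sample $g_n$ on a grid in a cube and let $M\to\infty$ with $n$ fixed. The coefficients tend to zero, so the conclusion becomes $\|\eta\circ g_n\|=O_\delta(1)$, which gives Theorem A.

In particular, for a fixed polynomial map $g$ with $g(0)=1$, the sequence $g(n\,\cdot)\Gamma$ generates $m_R$, where $R$ is the smallest rational subgroup containing the range of $g$.

For bounded $\phi$ on $I$, extended by zero, the Gowers norms [4] are given by
$$\|\phi\|_{U^1}=\Big|\int\phi\Big|,\qquad \|\phi\|_{U^{k+1}}^{2^{k+1}}=\int\|\phi\,\phi(\cdot+h)\|_{U^k}^{2^k}\,dh .$$
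For measurable $\phi_i:I\to[-1,1]$ we have the standard inequality
$$\Big|\int_{\mathbb R^2}\prod_{i=1}^N\phi_i(\xi_i(p))\,dp\Big|\le C\min_i\|\phi_i\|_{U^{N-1}}.\tag{2.1}$$
Indeed, for $N=2$ the integral factors. For larger $N$, apply the Cauchy–Schwarz inequality in $\xi_N$. This bounds the square of the left side by an integral, over a bounded range of $h$, of the same expression for the $N-1$ functions $\phi_i\,\phi_i(\cdot+(c_N-c_i)h)$. Induction, Hölder's inequality and symmetry give (2.1).

Below $U^k[M]$ is the normalized Gowers norm on $\{1,\dots,M\}$.

**Theorem B** ([7, Theorem 1.3]). *For $k\ge2$ and $\delta>0$ there are a nilmanifold $G/\Gamma$, a compact set $\mathcal F\subset C(G/\Gamma,[-1,1])$ and $c>0$ with the following property. If $f:\{1,\dots,M\}\to[-1,1]$ and $\|f\|_{U^k[M]}\ge\delta$, then $|M^{-1}\sum_m f(m)F(g^mg'\Gamma)|\ge c$ for some $F\in\mathcal F$ and $g,g'\in G$.*

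We have replaced the finite list of nilmanifolds in [7] by their product. We need a real variable version. One was noted by Tao [16], and we include a short derivation.

**Lemma 2.1.** *For $k\ge1$ and $\delta>0$ there are $G/\Gamma$, $\mathcal F$ and $c$ as above such that every measurable $\phi:I\to[-1,1]$ with $\|\phi\|_{U^k}\ge\delta$ satisfies*
$$\Big|\int_I\phi(\xi)F(\exp(\xi v)\Gamma)\,d\xi\Big|\ge c$$
*for some $F\in\mathcal F$ and $v\in\mathfrak g$. The nilmanifold can be taken to be a point if $k=1$, and $\mathbb T$ if $k=2$.*

Proof. The case $k=1$ is trivial. For $k=2$ use $\|\phi\|_{U^2}^4=\int|\hat\phi|^4\le|I|\,\|\hat\phi\|_\infty^2$.

Let $k\ge3$. We may assume that $I=[0,1]$ and that $\phi$ is continuous. For large $M$, Theorem B applies to $\phi(m/M)$ with $\delta/2$, and gives $F,g,g'$.

Let $\mathcal G$ be the group of maps $\tau\mapsto\exp\sum_{r\ge0}\tau^rv_r$, with $v_0\in\mathfrak g$ and $v_r\in\mathfrak g^{(r)}$. Those that send $\mathbb Z$ into $\Gamma$ form a cocompact lattice $\Lambda$ [7, Appendix C]. The real line acts on $\mathcal G$ by shifts, and integer shifts preserve $\Lambda$. The group $\mathcal G\rtimes\mathbb R$ is nilpotent, as one sees by giving $\tau^r\mathfrak g^{(l)}$ the weight $2l-r$ and the generator of the shifts the weight $1$.

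Thus $Y=(\mathcal G\rtimes\mathbb R)/(\Lambda\rtimes\mathbb Z)$ is a nilmanifold. The factor $\mathbb R$ defines a flow $S_\tau$ on $Y$, which is the suspension of the unit shift on $\mathcal G/\Lambda$. Define $\tilde F\in C(Y)$ by
$$\tilde F(S_\tau(h\Lambda))=(1-2|\tau|)F(h(0)\Gamma),\qquad|\tau|\le\tfrac12 .$$
For $h(\tau)=g^\tau g'$ and $y=h\Lambda$, we get
$$\int_0^1\phi(\xi)\tilde F(S_{M\xi}y)\,d\xi=\frac1{2M}\sum_m\phi(m/M)F(g^mg'\Gamma)+o(1).$$
Write $y=\kappa o$, where $o$ is the base point and $\kappa$ lies in a fixed compact set. Then $S_{M\xi}y=\kappa\exp(\xi v)o$ for some $v$, and the functions $\tilde F(\kappa\,\cdot)$ lie in a fixed compact subset of $C(Y)$. ∎

## 3. Oscillations along characteristics

A *phase system* consists of countably many nilmanifolds $G_j/\Gamma_j$, indices $i(j)\in\{1,\dots,N\}$, and polynomial curves $g^j:\mathbb R\to G_j$ with $g^j(0)=1$. Put
$$\Omega_i=\prod_{i(j)=i}G_j/\Gamma_j,\qquad\Omega=\prod_{i=1}^N\Omega_i,\qquad\omega(p)=\big(g^j(\xi_{i(j)}(p))\Gamma_j\big)_j .$$
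The component $\omega_i(p)\in\Omega_i$ is constant on the characteristics of family $i$.

By Theorem A, the maps $p\mapsto\omega(np)$ generate a constant Young measure $P$, whose finite dimensional marginals are invariant measures of subnilmanifolds. Let $P_i$ be its marginal on $\Omega_i$, let $E$ be the expectation, and let $E_i$ be the conditional expectation given $\omega_i$. Any two of the $\xi_i$ are coordinates on the plane, so the $\omega_i$ are pairwise independent.

Now take two points $p=(t,\xi+c_it)$ and $p'=(t',\xi+c_it')$ on one characteristic. As functions of $(\xi,t,t')$, the pairs $(\omega(np),\omega(np'))$ generate a constant symmetric Young measure $P^{[i]}$. We call the phase system *complete* if
$$\int F(\omega)F'(\omega')\,dP^{[i]}=E[E_iF\cdot E_iF']\qquad\text{for all }i\text{ and all }F,F'\in C(\Omega).\tag{3.1}$$
This says that averaging along a characteristic of family $i$ is the operator $E_i$. Thus every wave that resonance can create in that family is already a function of its phases.

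For $N=2$ every phase system is complete. For the speeds $-1,0,1$, the circle phases $z+t$, $2z$, $z-t$ form a complete system, which becomes incomplete if the middle one is deleted.

**Lemma 3.1.** *Add to a complete phase system finitely many circle phases $\sigma_m=\alpha_m\xi_{i(m)}$. For almost every $\alpha=(\alpha_m)$ the new system is complete, and the $\sigma_m$ are uniformly distributed and independent of each other and of $\omega$.*

Proof. Fix $i$ and test the new two point measure against $F(\omega,\omega')\,e(\sum_m(k_m\sigma_m+k'_m\sigma'_m))$. On the orbit, the exponent is a linear form $\lambda(\alpha)$ in $(\xi,t,t')$, depending linearly on $\alpha$. It vanishes for all $\alpha$ exactly when $k_m=k'_m=0$ for $i(m)\neq i$ and $k_m+k'_m=0$ for $i(m)=i$.

By Bessel's inequality, the mean of $F\,e(\lambda)$ is nonzero for at most countably many forms $\lambda$. So in all other cases the mean vanishes, for almost every $\alpha$ and all $F$ in a countable dense set. The new two point measure is therefore the product of $P^{[i]}$ with a law under which the added phases are uniform and independent, except that those of family $i$ are repeated. Both assertions follow. ∎

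The next lemma replaces varying curves by fixed ones. Let $G_j/\Gamma_j$ and $i(j)$ be given for $j\in\mathbb N$. For $q=(p,s_1,\dots,s_N)\in\mathbb R^{N+2}$ put $p_0=p$ and $p_l=p+s_l(1,c_l)$. For $g=(g^j)\in\prod_j\mathcal C(G_j)$ put
$$\mathbf g(q)=\big(g^j(\xi_{i(j)}(p_l))\big)_{j\ge1,\ 0\le l\le N}.$$
The map $g\mapsto\mathbf g(q)$ is a homomorphism, it is linear in logarithmic coordinates, and $\mathbf g(0)=1$. We write $\boldsymbol\Gamma$ for the corresponding product of lattices.

**Lemma 3.2.** *For every sequence $g_n\in\prod_j\mathcal C(G_j)$ there are $\varepsilon,g\in\prod_j\mathcal C(G_j)$ such that $\boldsymbol\varepsilon^{-1}\mathbf g_n\boldsymbol\Gamma$ generates along the ultrafilter, on every cube, the same constant Young measure as $\mathbf g(n\,\cdot)\boldsymbol\Gamma$.*

Proof. First keep only the indices $j\le k$. Let $\mathcal P_k=\prod_{j\le k}\mathcal C(G_j)$. For a rational subgroup $R$ of $(\prod_{j\le k}G_j)^{N+1}$, let $\mathcal P_k(R)$ consist of those $h\in\mathcal P_k$ for which $\mathbf h$ takes values in $R$. This is a subgroup, and a linear subspace in logarithmic coordinates.

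Choose $R$ of least dimension for which we can write $g_n=\varepsilon_nh_n$, with $h_n\in\mathcal P_k(R)$ and with $\varepsilon_n$ convergent in $\mathcal P_k$ along the ultrafilter. We claim that
$$\operatorname{Lim}\|\eta\circ\mathbf h_n\|=\infty\quad\text{for every nonzero horizontal character }\eta\text{ of }R.\tag{3.2}$$
Suppose not. The homomorphism $h\mapsto\eta\circ\mathbf h$ on $\mathcal P_k(R)$ is linear in logarithmic coordinates, so it has a linear right inverse on its range. This gives $\varepsilon_n'\in\mathcal P_k(R)$, convergent along the ultrafilter, with $\eta\circ\boldsymbol\varepsilon'_n=\eta\circ\mathbf h_n$. Then $(\varepsilon'_n)^{-1}h_n\in\mathcal P_k(\ker\eta)$, contrary to minimality.

By (3.2) and Theorem A, $\mathbf g_n\boldsymbol\Gamma$ generates the Young measure $\boldsymbol\varepsilon(q)m_R$, where $\varepsilon=\operatorname{Lim}\varepsilon_n$. This measure is continuous in $q$, so the sequence determines it for every $q$. Its value at $q=0$ determines $R$, which we now call $R_k$.

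Let $\Sigma_k$ be the set of all $\varepsilon\in\mathcal P_k$ that represent this Young measure as $\boldsymbol\varepsilon(q)m_{R_k}$. If $\varepsilon,\varepsilon'\in\Sigma_k$, then $\boldsymbol\varepsilon^{-1}\boldsymbol\varepsilon'$ takes values in $R_k\boldsymbol\Gamma$, and by continuity in $R_k$. So $\Sigma_k$ is a left coset of $\mathcal P_k(R_k)$.

Next let $k$ vary, and let $\pi$ be the projection from level $l\ge k$ to level $k$. The Young measures are compatible under $\pi$. Hence $\pi R_l=R_k$ and $\pi\Sigma_l\subset\Sigma_k$. For fixed $k$ the sets $\pi\Sigma_l$ are decreasing cosets of connected Lie subgroups, so they are eventually constant. The projections between these stable images are onto. Thus there is one $\varepsilon\in\prod_j\mathcal C(G_j)$ whose truncations lie in all the $\Sigma_k$. For this $\varepsilon$, the sequence $\boldsymbol\varepsilon^{-1}\mathbf g_n\boldsymbol\Gamma$ generates $m_{R_k}$ at each level $k$.

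Finally, let $\mathcal V$ be the inverse limit of the spaces $\mathcal P_k(R_k)$. In logarithmic coordinates it is a Fréchet space. By the same stabilization, its image at level $k$ is $\pi\mathcal P_l(R_l)$ for large $l$.

Let $\eta$ be a nonzero horizontal character of $R_k$. Then $\eta\circ\pi$ is a nonzero horizontal character of $R_l$. By (3.2) at level $l$, the closed subspace $\{g\in\mathcal V:\eta\circ\mathbf g=0\}$ is proper. Baire's theorem gives $g\in\mathcal V$ outside all these countably many subspaces. By Theorem A, $\mathbf g(n\,\cdot)\boldsymbol\Gamma$ also generates $m_{R_k}$ at each level. ∎

We can now describe the joint limit of arbitrary waves.

**Theorem 3.1.** *Let $S_i$ be compact metric spaces and let $\gamma^i_n:I\to S_i$ be measurable, $1\le i\le N$. Then there are a complete phase system, continuous maps $\theta^i_n:\mathbb R\to\Omega_i$ and transition probabilities $\Lambda^i_{\xi,\omega_i}$ on $S_i$ such that, along the ultrafilter:*

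(a) *$(\theta^i_n,\gamma^i_n)$ generates $P_i(d\omega_i)\Lambda^i_{\xi,\omega_i}(d\gamma_i)$ on $I$;*

(b) *$p\mapsto(\theta^i_n(\xi_i(p)),\gamma^i_n(\xi_i(p)))_{i\le N}$ generates on $Q$ the Young measure*
$$P(d\omega)\prod_{i=1}^N\Lambda^i_{\xi_i(p),\omega_i}(d\gamma_i).$$

Proof. *Step 1: a seminorm.* Let $\mathcal A$ be the algebra of uniformly bounded sequences $\phi=(\phi_n)$ of real measurable functions on $I$, with $\langle\phi,\psi\rangle=\operatorname{Lim}\int\phi_n\psi_n$. Let $\mathcal N$ consist of the sequences $F(\xi,g_n(\xi)\Gamma)$, where $G/\Gamma$ is any nilmanifold, $F$ is continuous and $g_n\in\mathcal C(G)$. Products of nilmanifolds show that $\mathcal N$ is a subalgebra. Put
$$\|\phi\|_*=\sup\{|\langle\phi,\chi\rangle|:\chi\in\mathcal N,\ |\chi|\le1\}.$$
Then $\|\phi\|_*\le\operatorname{Lim}\int|\phi_n|$, and $\|\chi\phi\|_*\le\sup|\chi|\,\|\phi\|_*$ for $\chi\in\mathcal N$.

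For every $\delta>0$ there is $c>0$ such that, for sequences bounded by $1$,
$$\min_i\|\phi^i\|_*<c\quad\Longrightarrow\quad\Big|\operatorname{Lim}\int_{\mathbb R^2}\prod_i\phi^i_n(\xi_i)\,dp\Big|\le\delta.\tag{3.3}$$
This follows from (2.1) and Lemma 2.1, since the functions $F_n\in\mathcal F$ supplied by that lemma converge uniformly along the ultrafilter.

Moreover, $\mathcal N$ is dense in $\mathcal A$ for $\|\cdot\|_*$. Indeed, let $d$ be the distance from $\phi$ to $\mathcal N$ in the Hilbert seminorm $\|\cdot\|_2$. Then
$$|\langle\phi-\psi,\chi\rangle|^2\le\|\chi\|_2^2\,(\|\phi-\psi\|_2^2-d^2)\qquad\text{for all }\psi,\chi\in\mathcal N,$$
and the last factor can be made arbitrarily small.

*Step 2: choice of the phases.* Suppose countably many sequences $g^j_n\in\mathcal C(G_j)$ have been assigned to families $i(j)$. Let $\theta^i_n=(g^j_n\Gamma_j)_{i(j)=i}$ and $\theta_n(p)=(\theta^i_n(\xi_i(p)))_i$. Say that family $i$ *captures* $\phi\in\mathcal A$ if $\phi$ is a $\|\cdot\|_*$-limit of sequences $\psi(\xi,\theta^i_n(\xi))$ with $\psi$ continuous. Uniform limits of captured sequences are captured. By Step 1, any given $\phi$ is captured once countably many curves have been added to the family.

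Begin by making family $i$ capture $\varphi(\gamma^i_n)$, for $\varphi$ in a countable dense subset of $C(S_i)$. Then make it capture the line integrals
$$D_n(\xi)=\int 1_Q(p)F(p,\theta_n(p))\,dt,\qquad p=(t,\xi+c_it),\tag{3.4}$$
for $F$ in a countable dense set of continuous functions of $p$ and of the phases chosen so far. Repeat the last operation countably many times, for every $i$. In the end family $i$ captures $\varphi(\gamma_n^i)$ for all $\varphi\in C(S_i)$, and it captures (3.4) for all $F\in C(Q\times\Omega)$.

Apply Lemma 3.2 and replace $g_n$ by $\varepsilon^{-1}g_n$. This does not change the class of continuous functions of $(\xi,\theta^i_n(\xi))$, so the preceding properties persist. Our phase system will be the one given by the fixed curves $g$ of that lemma. Along the ultrafilter, $\theta_n$ now generates $P$, and pairs of its values on a characteristic of family $i$ generate $P^{[i]}$. Define $\Lambda^i$ by disintegration, so that (a) holds.

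*Step 3: a product formula.* For $\phi\in\mathcal A$, define its profile $\bar\phi\in L^\infty(I\times\Omega_i)$ by
$$\operatorname{Lim}\int_I\phi_n\,\chi(\xi,\theta^i_n)\,d\xi=\int_IE[\bar\phi\chi]\,d\xi,\qquad\chi\in C(I\times\Omega_i).$$
For continuous $\psi$, testing with such $\chi$ gives $\|\bar\phi-\psi\|_{L^1}\le\|\phi-\psi(\cdot,\theta^i_n)\|_*$. If family $i$ captures $\phi$, apply this to approximants $\psi'$ of $\phi$. The triangle inequality then gives the reverse bound
$$\|\phi-\psi(\cdot,\theta^i_n)\|_*\le\|\bar\phi-\psi\|_{L^1}\qquad\text{for every continuous }\psi.\tag{3.5}$$

We claim that, if family $i$ captures $\phi^i$ for each $i$, then
$$\operatorname{Lim}\int_QF(p,\theta_n(p))\prod_i\phi^i_n(\xi_i)\,dp=\int_QE\Big[F\prod_i\bar\phi^i(\xi_i,\omega_i)\Big]dp\tag{3.6}$$
for all $F\in L^1(Q,C(\Omega))$.

We may replace $Q$ by the polygon $\{p:\xi_i(p)\in I\text{ for all }i\}$, which contains it. By the Stone–Weierstrass theorem, we may then take $F=\prod_i\chi_i(\xi_i,\omega_i)$, where each $\chi_i$ is continuous and depends on finitely many phases. Choose uniformly bounded continuous $\psi^i$ close to $\bar\phi^i$ in $L^1$, and replace $\phi^i$ by $\psi^i(\cdot,\theta^i_n)$, one index at a time. By (3.5) and (3.3), the left side changes by an arbitrarily small amount. So does the right side. After these replacements, (3.6) just says that $\theta_n$ generates $P$. This proves the claim.

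*Step 4: conclusion.* The profile of $\varphi(\gamma^i_n)$ is $\int\varphi\,d\Lambda^i_{\xi,\omega_i}$, so (3.6) gives (b).

To prove completeness, take $F\in C(\Omega)$ in (3.4), and let $\ell(\xi)=\int1_Q(t,\xi+c_it)\,dt$. The profile of $D$ is $\ell\,E_iF$. By (3.6),
$$\operatorname{Lim}\int_ID_n^2\,d\xi=\operatorname{Lim}\int_QF(\theta_n)D_n(\xi_i)\,dp=E[(E_iF)^2]\int_I\ell^2 .$$
Expanding the square shows that the same limit equals $\int F(\omega)F(\omega')\,dP^{[i]}\cdot\int_I\ell^2$. Polarization gives (3.1). ∎

REMARK. By Lemma 2.1, for $N=3$ the proof works with $\mathcal N$ restricted to tori, and all the curves are then linear. For $N=2$ it works with no phases at all.

## 4. Relaxed problem

The state is $x=(x_1,\dots,x_N)$, with $x_i\in\mathbb R^{d_i}$. For a function $h$ on $Q$, extended by zero, put
$$(\mathcal K_ih)(t,z)=\int_0^tK_i(t-s)\,h(s,z-c_i(t-s))\,ds .$$
Our optimal control problem is
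$$\left\{\begin{array}{l}J(x,u)=\displaystyle\int_QL(p,x(p),u(p))\,dp\to\inf=m\\[2mm]\text{s.t. }x_i=x_i^0\circ\xi_i+\mathcal K_if_i(\cdot,x,u)\ \text{ a.e. on }Q,\quad1\le i\le N,\\[1mm]\phantom{\text{s.t. }}u:Q\to U\text{ measurable.}\end{array}\right.\tag{$*$}$$

If $K_i$ is the identity, the $i$-th equation is $(\partial_t+c_i\partial_z)x_i=f_i(t,z,x,u)$, with $x_i$ prescribed where its characteristics enter $Q$. This includes the Cauchy problem on a domain of determinacy. A component with $c_i=0$ and zero data is a memory term $\int_0^tK_i(t-s)f_i\,ds$ as in [1], and it may enter the other equations nonlinearly.

The data are subject to the following conditions.

H(U): $U$ is a nonempty compact metric space.

H(K): each $K_i:T\to\mathbb R^{d_i\times d_i}$ is continuous.

H(f): $f=(f_1,\dots,f_N)$ is such that

1. $p\mapsto f(p,x,u)$ is measurable;
2. $(x,u)\mapsto f(p,x,u)$ is continuous;
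3. $|f(p,0,u)|\le k$ and $|f(p,x,u)-f(p,x',u)|\le k|x-x'|$ for a constant $k$.

H(L): $L$ is measurable in $p$ and continuous in $(x,u)$, and $\sup_{|x|\le r,\,u\in U}|L(\cdot,x,u)|\in L^1(Q)$ for every $r$.

H$_0$: each $x^0_i$ is bounded and Borel.

The relaxed problem is
$$\left\{\begin{array}{l}J_r(X,V)=\displaystyle\int_QE\,L(p,X(p,\cdot),V(p,\cdot))\,dp\to\inf=m_r\\[2mm]\text{s.t. }X_i=x_i^0\circ\xi_i+\mathcal K_iE_if_i(\cdot,X,V)\ \text{ a.e. on }Q\times\Omega,\\[1mm]\phantom{\text{s.t. }}(\Omega,P)\text{ comes from a complete phase system},\\[1mm]\phantom{\text{s.t. }}V:Q\times\Omega\to U\text{ measurable.}\end{array}\right.\tag{$*_r$}$$
The choice of the phase system is part of the relaxed control. Note that $X_i$ depends on $\omega$ only through $\omega_i$.

With the weight $\exp(-\beta t)$, each $\mathcal K_i$ has norm $O(1/\beta)$ on $L^2$ and on $L^\infty$. Each $E_i$ is a contraction on both spaces. By the contraction principle, every ordinary or relaxed control determines a unique bounded state, and the bound does not depend on the control.

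The *law* of a relaxed pair $(X,V)$ is the Young measure that assigns to $p$ the distribution of $(X(p,\cdot),V(p,\cdot))$ under $P$.

**Theorem 4.1.** *If hypotheses* H(U), H(K), H(f) *and* H$_0$ *hold, then every Young measure generated by a sequence $(x_n,u_n)$ of admissible pairs of $(*)$ is the law of an admissible pair of $(*_r)$.*

Proof. Regard the whole history of the state along a characteristic as a single value:
$$\gamma^i_n(\xi)(t)=x^0_i(\xi)+\int_0^tK_i(t-s)\,[1_Qf_i(\cdot,x_n,u_n)](s,\xi+c_is)\,ds .\tag{4.1}$$
The terms in brackets are uniformly bounded. By the Arzelà–Ascoli theorem, the measurable maps $\gamma^i_n$ take values in a fixed compact set $S_i\subset C(T,\mathbb R^{d_i})$. Also $x_{n,i}(p)=\gamma^i_n(\xi_i(p))(t)$ almost everywhere.

Apply Theorem 3.1. Along the ultrafilter, $(\theta_n,\gamma_n,u_n)$ generates a Young measure of the form
$$P(d\omega)\prod_i\Lambda^i_{\xi_i,\omega_i}(d\gamma_i)\ \lambda_{p,\omega,\gamma}(du).\tag{4.2}$$

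A transition probability into a compact metric space is the law of a measurable function of its parameter and one uniform variable [10, Lemma 3.22]. Choose such functions $\Phi_i(\xi,\omega_i,\sigma)$ for $\Lambda^i$ and $\Psi(p,\omega,\gamma,\rho)$ for $\lambda$. By Lemma 3.1, add to each family two independent circle phases $\sigma_i,\rho_i$. From now on $E_i$ refers to this enlarged complete system. Writing $\Phi_i=\Phi_i(\xi_i,\omega_i,\sigma_i)$, set
$$X_i=\Phi_i(t),\qquad V=\Psi(p,\omega,\Phi_1,\dots,\Phi_N,\rho_1+\rho_2).$$
Then $(\omega,\Phi,V)$ has the law (4.2). So the law of $(X,V)$ is the Young measure generated by $(x_n,u_n)$.

It remains to check the equation. Conditionally on $(\omega,\sigma,\rho_i)$, the sum $\rho_1+\rho_2$ is uniform. To compute $E_if_i(p,X,V)$, integrate first over this sum, then over the $\sigma_l$ with $l\ne i$, and then over $\omega$ given $\omega_i$. The result is a function of $(p,\omega_i,\Phi_i)$. Hence, for fixed $t$, the defect
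$$W=\Phi_i(t)-x_i^0(\xi)-\int_0^tK_i(t-s)\,[1_QE_if_i(\cdot,X,V)](s,\xi+c_is)\,ds$$
is a function of $(\xi,\omega_i,\Phi_i)$.

Multiply (4.1) by $\chi(\xi,\theta^i_n(\xi),\gamma^i_n(\xi))$, with $\chi$ continuous, and integrate over $I$. The last term becomes an integral over $Q$ of a bounded function of $(p,\theta_n,\gamma_n,u_n)$, which is measurable in $p$ and continuous in the other variables. Pass to the limit using Theorem 3.1(a) and (4.2). Since $\chi(\xi,\omega_i,\Phi_i)$ depends only on the phases of family $i$, we obtain
$$\int_IE[\chi(\xi,\omega_i,\Phi_i)W]\,d\xi=0 .$$
This holds for all $\chi$, so $W=0$ almost everywhere. By Fubini's theorem, $(X,V)$ is admissible. ∎

REMARKS. (1) The proof also applies if the data $x^0_{n,i}$ vary with $n$ and are uniformly bounded. One replaces $x^0_i(\xi)$ by $\gamma^i_n(\xi)(0)$, and the relaxed datum becomes $\Phi_i(0)$. When $U$ is a point, this gives profile equations for the uncontrolled system with arbitrary bounded oscillating data and any number of constant speeds.

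(2) Classical measure valued controls correspond to $V=\Psi(p,\rho_1+\rho_2)$. For these, $X$ does not depend on the phases.

(3) Suppose that $f_i$, for a component with $c_i\ne0$, depends only on a memory component. Pairwise independence gives $E_if_i=Ef_i$, so $X_i$ does not oscillate. This is the mechanism behind the hyperbolic example of [1].

## 5. Relaxation theorems

We now prove the converse of Theorem 4.1. This is where completeness is used.

Call $V:Q\times\Omega\to U$ *regular* if it is constant on each member of a finite partition into measurable rectangles $A\times B$ with $P(\partial B)=0$. The sets with null boundary form an algebra that generates the Borel sets of $\Omega$. So regular maps are dense for convergence in measure.

**Theorem 5.1.** *If hypotheses* H(U), H(K), H(f) *and* H$_0$ *hold, then the law of every admissible pair $(X,V)$ of $(*_r)$ is generated by a sequence of admissible pairs of $(*)$. The controls can be taken of the form*
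$$u_r(p)=V^r(p,\omega(n_rp)),$$
*where the $V^r$ are regular, $V^r\to V$ in measure, and $n_r\to\infty$.*

Proof. Let $h_i=f_i(\cdot,X,V)$, and choose regular $V^r\to V$ in measure. Choose uniformly bounded continuous functions $h^r_i(p,\omega)$ and $\bar h^r_i(p,\omega_i)$ converging in $L^2(Q\times\Omega)$ to $h_i$ and $E_ih_i$ respectively. Put
$$X^r_i=x^0_i\circ\xi_i+\mathcal K_i\bar h^r_i .$$
These functions are uniformly bounded and continuous in $\omega$, and they converge to $X_i$ in $L^2$.

For a function $F(p,\omega)$ write $[F]_n(p)=F(p,\omega(np))$. Since $\omega_i(np)$ is constant along family $i$, we have $[X^r_i]_n=x^0_i\circ\xi_i+\mathcal K_i[\bar h^r_i]_n$. Let $x=x^{r,n}$ be the state produced by the control $u=[V^r]_n$. Then
$$\begin{aligned}x_i-[X^r_i]_n={}&\mathcal K_i\big(f_i(\cdot,x,u)-f_i(\cdot,[X^r]_n,u)\big)\\&+\mathcal K_i[f_i(\cdot,X^r,V^r)-h^r_i]_n+\mathcal K_i[h^r_i-\bar h^r_i]_n .\end{aligned}\tag{5.1}$$

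We estimate the terms in $L^2(Q)$ as $n\to\infty$. The maps $\omega(n\,\cdot)$ generate $P$, and $V^r$ is regular. So the upper limit of the norm of the second term is at most
$$C\,\|f_i(\cdot,X^r,V^r)-h^r_i\|_{L^2(Q\times\Omega)},$$
which tends to zero as $r\to\infty$.

For the third term, let $F$ be continuous and expand $\|\mathcal K_i[F]_n\|_2^2$. For each $t$ we get an integral over pairs of points on one characteristic of family $i$. By (3.1) and dominated convergence,
$$\|\mathcal K_i[F]_n\|_{L^2(Q)}\to\|\mathcal K_iE_iF\|_{L^2(Q\times\Omega)} .$$
For $F=h^r_i-\bar h^r_i$ this limit also tends to zero as $r\to\infty$.

By H(f)(3), the first terms in (5.1) can be absorbed into the left sides in the weighted norm, once $\beta$ is large. Therefore
$$\lim_{r\to\infty}\limsup_{n\to\infty}\|x^{r,n}-[X^r]_n\|_{L^2(Q)}=0 .$$
For fixed $r$, the pairs $([X^r]_n,[V^r]_n)$ generate the law of $(X^r,V^r)$. These laws converge to the law of $(X,V)$. Since the space of Young measures is metrizable, a diagonal choice of $n_r$ completes the proof. ∎

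Theorems 4.1 and 5.1 identify the closure of the original system. The consequence for optimization follows at once.

**Theorem 5.2.** *If hypotheses* H(U), H(K), H(f), H(L) *and* H$_0$ *hold, then $(*_r)$ has a solution and $m_r=m$. The laws of its solutions are exactly the Young measures generated by minimizing sequences of $(*)$.*

Proof. By Theorem 5.1 and H(L), every relaxed cost is a limit of ordinary costs. So $m_r\ge m$.

A minimizing sequence of $(*)$ has a subsequence that generates a Young measure. By Theorem 4.1, every Young measure obtained in this way is the law of a relaxed pair, whose cost is $m$. Hence $m_r=m$ and that pair is optimal. Conversely, if $(X,V)$ is optimal, the sequence given by Theorem 5.1 is minimizing. ∎

REMARK. By the remark after Theorem 3.1, tori with linear phases suffice when $N=3$. When $N=2$ only the independent phases $\sigma_i,\rho_i$ remain, and each pair can be merged into one circle by a measure preserving isomorphism. For identity kernels the relaxed system is then
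$$(\partial_t+c_1\partial_z)X_1=\int_0^1f_1(p,X,V)\,d\omega_2,\qquad(\partial_t+c_2\partial_z)X_2=\int_0^1f_2(p,X,V)\,d\omega_1,$$
with $X_i=X_i(p,\omega_i)$ and $V=V(p,\omega_1,\omega_2)$.

## 6. Examples

The first example shows that measure valued controls do not suffice. The second shows that abelian phases do not suffice either.

EXAMPLE #1. "A string with one-sided friction".

On $T\times[-1,1]$, with $b<1$, consider
$$y_{tt}-y_{zz}+(y_t)^+=u,\qquad|u|\le1,\qquad y=y_t=0\ \text{ at }t=0,\qquad y(t,\pm1)=0.\tag{6.1}$$
We minimize $\int_{Q'}|y-\bar y|^2$, where $Q'=T\times[b-1,1-b]$.

The operator associated with (6.1) on $H^1_0\times L^2$ is m-dissipative with compact resolvent. The control enters linearly, and the control set and the cost are convex. If $u$ were replaced by $\int_0^tK(t-s)u(s)\,ds$ with $K\in C^1$, Theorem 3.1 of [1] would give an optimal control.

The boundary condition has no influence on $Q'$. So we may use $(*)$ with zero data, taking $x_1=(y_t+y_z,\,y)$ of speed $-1$ and $x_2=y_t-y_z$ of speed $1$. Take the single phase $\omega_1=z+t$, and the relaxed control
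$$V=\operatorname{sgn}\sin2\pi\omega_1\quad(t<t_0),\qquad V=-1\quad(t>t_0).$$
On the domain of determinacy the relaxed state is $X_1=(v\pm2r,\,\bar y)$, $X_2=v$, where the sign is that of $\sin 2\pi\omega_1$ and $\bar y(t)=\int_0^tv$. Here $v(0)=r(0)=0$ and
$$v'=-1_{\{t>t_0\}}-\tfrac12\big[(v+r)^++(v-r)^+\big],\qquad2r'=1_{\{t<t_0\}}-\tfrac12\big[(v+r)^+-(v-r)^+\big].$$

For $t\le t_0$ we have $r=t/2+O(t^2)$ and $v=-t^2/8+O(t^3)$. Choose $t_0$ small and then $b-t_0>0$ small, so that $-r<v<0$ on $(0,b]$. Take this $\bar y$ as the target. By Theorem 5.1 the infimum is zero.

If it were attained, we would have $y=\bar y$ on $Q'$. For $t>t_0$ this would require
$$u=v'+v^+=-1-\tfrac12(v+r)<-1,$$
which is impossible. A measure valued control acts in (6.1) only through its barycenter, so it does no better. We have proved the following.

**Theorem 6.1.** *There are $b$ and $\bar y$ for which the tracking problem for (6.1) has neither an optimal control nor an optimal measure valued control.*

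EXAMPLE #2. "Four speeds and the Heisenberg group".

Number the families $i=0,1,2,3$ and let $c_i=i$. Consider
$$(\partial_t+i\partial_z)x_i=u_i\in(S^1)^3\subset\mathbb C^3,\qquad x^0_i=0.\tag{6.2}$$
Define $\mathbb T$-valued functions
$$A(\xi)=\sqrt2\,\xi,\qquad B(\xi)=\xi,\qquad C(\xi)=\sqrt2\,\xi\lfloor\xi\rfloor .$$
The last is the familiar bracket phase of the Heisenberg nilmanifold (see [7]). Take $u_{n,i}=(e(A),e(B),e(C))(n\xi_i)$. On the region not reached from the lateral boundary, $x_{n,i}=t\,u_{n,i}$. Pass to a subsequence of $(x_n,u_n)$ that generates a Young measure $\nu$.

For almost every $p$ in that region, the arguments $A_i,B_i,C_i\in\mathbb T$ of the components of $x_i$ have the following properties under $\nu_p$. The vector $(A_0,B_0,A_1,B_1)$ is uniform on $\mathbb T^4$. The sequences $(A_i)$ and $(B_i)$ are arithmetic progressions. With $(a_i)=(1,-3,3,-1)$ and $\{\cdot\}$ the fractional part,
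$$\sum_ia_iC_i=\sum_ia_ik_iA_i,\qquad k_i=\{B_0\}+i\{B_1-B_0\}-\{B_i\}\in\mathbb Z .\tag{6.3}$$
To check (6.3), write $n\xi_i=s+id$. Then $\lfloor n\xi_i\rfloor=\lfloor s\rfloor+i\lfloor d\rfloor+k_i$, and the weights $a_i$ annihilate quadratic polynomials in $i$. The identity passes to the limit because the $k_i$ are continuous off a null set.

Suppose that $\nu$ were the law of a relaxed pair whose nilmanifolds are all tori. Then $P$ is the Haar measure of a compact abelian group $Z\subset\Omega$. Let $Z_i=\{\omega\in Z:\omega_i=0\}$. Pairwise independence gives $Z_i+Z_l=Z$ for $i\ne l$. Fixing a suitable $p$, we obtain measurable $Z_i$-invariant functions $A_i,B_i,C_i:Z\to\mathbb T$ with the properties above.

Write $\Delta_wD=D(\cdot+w)-D$. We use the following observation. Suppose that three $\mathbb T$-valued functions, invariant under three different $Z_i$, sum to zero. Then each is a constant plus a character. Indeed, differencing along two of the subgroups removes two of the functions. Since $Z_i+Z_l=Z$, the remaining function $D$ satisfies $\Delta_w\Delta_{w'}D=0$ for all $w,w'\in Z$. So $e(D)$ is an eigenfunction of all translations.

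In particular $A_i'(w)=\Delta_wA_i$ and $B_i'(w)=\Delta_wB_i$ are characters. They form arithmetic progressions in $i$, and they vanish on $Z_i$. The map $(A'_0,B'_0)$ sends $Z$, and hence $Z_3$, onto $\mathbb T^2$, so it is open on $Z_3$.

Thus there are $w\in Z_3$ arbitrarily close to $0$ with $B_0'(w)=0$ and $A_0'(w)\ne0$. For such $w$, close enough to $0$, all the $B'_i(w)$ vanish and $A'_i(w)=(3-i)\tau$ with a small real $\tau\ne0$. Apply $\Delta_w$ to (6.3), and use again that the $a_i$ annihilate quadratic polynomials. We get
$$\sum_{i=0}^2a_i\big(\Delta_wC_i+(3-i)\tau\{B_i\}\big)=0 .$$

By the observation, $\Delta_wC_0+3\tau\{B_0\}$ is a constant plus a character. It tends to zero in measure as $w\to0$, so the character is trivial for small $w$. Fix such a $w$. Since $B_0$ is invariant under $w$, iteration gives $\Delta_{lw}C_0=\text{const}-3l\tau\{B_0\}$. Therefore
$$|E\,e(\Delta_{lw}C_0)|\le\frac1{3\pi l|\tau|}\to0\qquad(l\to\infty).$$
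But $Z$ is compact, so $lw\to0$ along some sequence $l\to\infty$. Along that sequence the left side tends to $1$. This contradiction proves our last result.

**Theorem 6.2.** *For the four-speed system (6.2), Theorem 4.1 becomes false if the phase systems are restricted to tori, even with infinitely many polynomial phases of arbitrary degrees.*
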